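\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\underline{A}}
\newcommand{\ub}{\overline{A}}
\newcommand{\lbb}{\underline{R}}
\newcommand{\ubb}{\overline{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Approximate Proper Lumping for Positive Bilinear Control Systems:\\ A Dimension-Free Bound with Sharp Exponent}
\author{Claude}
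\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive bilinear control systems with interval bounds describe networks whose links can be tuned independently. Proper lumping merges their variables into weighted blocks while preserving optimal control, but a nontrivial exact lumping need not exist. We prove that approximate proper lumpings exist whose size does not depend on the dimension $n$. The horizon is finite, and errors are relative to a \emph{gauge}: a linear function of the state that has bounded growth and bounds the outputs and their derivatives. Every stable system has one. With $l$ outputs, $\exp(\tilde\calO(l^2\eps^{-3}))$ blocks suffice to reproduce the set of output trajectories within $\eps$, for all initial states and exogenous controls. Hence they approximately preserve the optimal value of every cost that is Lipschitz in the output. We prove that the exponent $3$ is optimal when rates are unrestricted, already for one output. For fixed $l$ and $\eps$, the lumping is computed from the gauge in $\calO(n^3)$ expected arithmetic operations, and near-optimal controls can be reconstructed. Finally, linear aggregation maps, proper or not, may need $\exp(\Omega(\eps^{-1/4}))$ coordinates to determine the optimal values within $\eps$, whereas polynomially many continuous nonlinear coordinates always suffice.
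\end{abstract}

\section{Introduction}

Populations, concentrations and buffer contents are non-negative, and models of their interaction over a network are often very large. This paper deals with positive controlled systems (PCS) $\partial_t x(t)=A(t)x(t)+Bu(t)$ with output $z(t)=Ox(t)$, where the matrix $A(\cdot)\in[\lb;\ub]$ and the vector $u(\cdot)$ are both controls. A \emph{proper lumping} replaces disjoint blocks of variables by positive linear combinations, so that the reduced model is again a positive network.

Jim\'enez-Pastor, Toller, Tribastone, Tschaikowski and Vandin~\cite{source} proved that a proper aggregation retaining the outputs preserves optimal values exactly if and only if it lumps both $\lb$ and $\ub$. This is an algebraic coincidence, which a small perturbation can destroy. It leaves a basic question open. If an error $\eps$ is tolerated, can \emph{every} PCS be lumped, however large and irregular it is, and how many blocks are needed?

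We answer this question for finite horizons, with errors measured relative to a gauge (Definition~\ref{def:gauge}). For a fixed number of outputs, the worst-case number $k(\eps)$ of blocks is finite and satisfies
\[
\log k(\eps)=\eps^{-3}\quad\text{up to powers of }\log(1/\eps).
\]
Beyond the gauge, the upper bound assumes nothing about the dimension, the topology, the rates, the widths of the intervals or the number of exogenous controls. One reduced PCS serves all initial states and all costs that are Lipschitz in the output, convex or not. The lower bound uses fast rates, one non-negative output and linear running costs. It also explains the exponent: an initial state can store about $\eps^{-2}$ bits in each of $\eps^{-1}$ time windows, and optimal values can tell these contents apart.

The result depends on the interval structure. If the entries of $A$ share a budget, no bound independent of the dimension exists (Remark~\ref{rem:coupled}). The proof is constructive, and we also show how to recover near-optimal controls of the original system.

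Nonlinear reductions are proposed in~\cite{source} as future work. We show that they are exponentially more concise as approximate summaries of the state. Polynomially many continuous coordinates determine all optimal values within $\eps$, while a linear map may need $\exp(\Omega(\eps^{-1/4}))$ of them. We do not claim that these nonlinear coordinates obey closed dynamics.

\emph{Related work.} The closest works are~\cite{source} and its predecessor on uncertain Markov chains~\cite{uctmc}, which treat exact reductions. Approximate lumping of differential equations~\cite{aclue}, aggregation of Markov chains~\cite{michel} and clustering of positive networks~\cite{ishizaki} bound the error of an aggregation by a residual. They have no matrix controls and do not bound the required size independently of the dimension. Such bounds are known in reinforcement learning for one fixed reward~\cite{hutter}. Graphon control~\cite{gao} treats dense networks with additive controls, and action convergence~\cite{action} gives compactness for general operators without addressing control. In form, our result resembles the weak regularity lemma~\cite{fk} with its matching lower bound~\cite{cf}.

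We borrow several ideas. Linearity of the value function under linear costs is known for positive systems~\cite{rantzer,blanchini}. We bound the complexity of these functions by peeling, as is done for neural networks~\cite{grs}, and pass to entropy by an argument of Rudelson and Vershynin~\cite{rv}. The sampling of successors is in the spirit of~\cite{kmn}. Codes of ridge functions give lower bounds in~\cite{kb}, and exponentially shifted distances appear in~\cite{mpx}.

\section{Preliminaries}

\paragraph*{Notation} States are column vectors and costates are row vectors. We write $\one$ for the row of ones, $e_j$ for a unit column, $O_\nu$ for the $\nu$-th row of $O$, and $\|\cdot\|$ for the maximum norm. Inequalities, $|p|$ and $p^\pm=\max(\pm p,0)$ are component-wise. Trajectories carry the uniform norm, and $d_H$ is the associated Hausdorff distance. Constants in $\calO,\Omega,\Theta$ are absolute, and $\tilde\calO$ also hides powers of $\log(l/\eps)$.

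We recall the model of~\cite{source}, allowing measurable controls.

\begin{definition}[PCS]
A PCS $([\lb;\ub],O,B,U)$ is the system
\begin{equation}\label{eq:pcs}
\partial_t x(t)=A(t)x(t)+Bu(t),\qquad z(t)=Ox(t),
\end{equation}
with $A(t)\in[\lb;\ub]$ and $u(t)\in U$. Here $\lb\le\ub$ are $n\times n$ Metzler matrices (their off-diagonal entries are non-negative), $O\in\R^{l\times n}$, $B\in\Rp^{n\times m}$, and $U\subseteq\Rp^m$ is compact with $0\in U$. We put $\Delta=\ub-\lb$.
\end{definition}

Fix a horizon $\tau>0$. It is convenient to allow any integrable forcing $f\ge0$ in place of $Bu$. For $x_0\in\Rp^n$, let $Z(x_0,f)$ be the set of output trajectories on $[0,\tau]$ obtained from $x(0)=x_0$ as $A(\cdot)$ varies.

\begin{definition}[Tests and Costates]
A \emph{test} is a row $c=(c_1,\dots,c_l)$ of signed measures on $[0,\tau]$ whose total variations sum to at most $1$. Write $\langle c,z\rangle=\sum_\nu\int z_\nu\,dc_\nu$ and $C(t)=c([t,\tau])$. The \emph{costate} of $c$ is the solution of
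\begin{equation}\label{eq:costate}
p(t)=C(t)O+\int_t^\tau H(p(s))\,ds,\qquad H(p)=p\lb+p^+\Delta=p\ub+p^-\Delta .
\end{equation}
We set $P(c)=p(0)$.
\end{definition}

\begin{proposition}[Duality]\label{prop:dual}
The set $Z(x_0,f)$ is convex, and for every test $c$,
\[
\max_{z\in Z(x_0,f)}\langle c,z\rangle=P(c)x_0+\int_0^\tau p(t)f(t)\,dt .
\]
The maximum is attained by taking the $i$-th row of $A(t)$ from $\ub$ if $p_i(t)>0$, and from $\lb$ otherwise.
\end{proposition}

By the Hahn--Banach theorem, the Hausdorff distance of two bounded convex sets of trajectories is the largest difference of their support functions over all tests. In particular,
\[
\dist(x,x'):=d_H\big(Z(x,f),Z(x',f)\big)=\sup_c|P(c)(x-x')|
\]
does not depend on $f$.

\section{Approximate Lumping of Positive Control Systems}

Since states and outputs can be rescaled, errors need a unit of measure.

\begin{definition}[Gauge]\label{def:gauge}
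A \emph{gauge} for the horizon $\tau$ is a row $\lambda$ with positive entries such that
\[
\tau\lambda\ub\le\lambda,\qquad |O_\nu|\le\lambda,\qquad \tau|O_\nu A|\le\lambda
\qquad\text{for all $\nu$ and all }A\in[\lb;\ub].
\]
The \emph{mass} of $(x_0,f)$ is $\mu(x_0,f)=\lambda x_0+\int_0^\tau\lambda f(t)\,dt$.
\end{definition}

The first condition gives $\lambda x(t)\le\eu\,\mu(x_0,f)$ on $[0,\tau]$. If the spectral abscissa of $\ub$ is less than $1/\tau$, a large multiple of $\one(I-\tau\ub)^{-1}$ is a gauge. Thus stable systems have gauges for all horizons, and all systems have gauges for short horizons.

\begin{example}
Suppose that no mass is created, i.e., $\one\ub\le0$, and that $O$ has entries in $[-1,1]$. If all entries of $OA$ are bounded by $\sigma$ in absolute value, then $\max(1,\tau\sigma)\one$ is a gauge. Transitions among states with zero output may be arbitrarily fast and arbitrarily uncertain.
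\end{example}

As in~\cite{source}, a matrix $L\in\Rp^{k\times n}$ is \emph{proper} if its rows are nonzero and have disjoint supports, called blocks.

\begin{definition}[Proper $\eps$-Lumping]\label{def:lump}
Fix a PCS with a gauge. A proper matrix $L\in\Rp^{k\times n}$ is a \emph{proper $\eps$-lumping} if there is a $k$-dimensional PCS $([\lbb;\ubb],\hat O,LB,U)$ whose output sets $\hat Z$ satisfy
\[
d_H\big(Z(x_0,f),\hat Z(Lx_0,Lf)\big)\le\eps\,\mu(x_0,f)\qquad\text{for all }x_0\ge0,\ f\ge0 .
\]
\end{definition}

Let $J(z,u)$ be a cost that is $1$-Lipschitz in the trajectory $z$. Up to a constant factor, this covers $\Phi(z(\tau'),u(\tau'))+\int_0^{\tau'}\Psi(t,z(t),u(t))\,dt$ for $\tau'\le\tau$, whenever $\Phi$ and $\Psi$ are Lipschitz in $z$. Let $V$ be its infimum, or its supremum, over all $(A,u)$, and let $\hat V$ be the same value for the reduced PCS. When these values are finite, Definition~\ref{def:lump} immediately gives
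\begin{equation}\label{eq:values}
|V(x_0)-\hat V(Lx_0)|\le\eps\Big(\lambda x_0+\tau\max_{v\in U}\lambda Bv\Big).
\end{equation}
Unlike in~\cite{source}, costs see the state only through the output, and the reduced matrices are not prescribed by $L$.

To compare with other kinds of aggregation, we also use a weaker notion that asks for no reduced dynamics.

\begin{definition}[Sufficient Map]
A map $\pi:\Rp^n\to\R^k$ is \emph{$\eps$-sufficient} if $\pi(x)=\pi(x')$ implies $\dist(x,x')\le\eps(\lambda x+\lambda x')$.
\end{definition}

If a reduced model of any kind, started at $\pi(x)$, reproduces $Z(x,0)$ within $\eps\lambda x$, then $\pi$ is $\eps$-sufficient.

\section{Main results}

Throughout, $0<\eps\le1/2$. Our first result bounds the size of a lumping in terms of $l$ and $\eps$ alone.

\begin{theorem}[Dimension-Free Lumping]\label{thm:upper}
Every PCS with $l$ outputs and a gauge $\lambda$ has a proper $\eps$-lumping $L$ with $k$ blocks, where
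\[
\log k=\calO\big(l^2\eps^{-3}\log^3(l/\eps)\big).
\]
The blocks partition the variables, and variable $i$ has weight $\lambda_i$.
\end{theorem}

The exponent cannot be lowered, even if only linear running costs matter.

\begin{theorem}[Sharpness]\label{thm:lower}
For every sufficiently small $\eps$ there is a PCS with one non-negative output, $U=\{0\}$, $\tau=1$ and gauge $2\cdot\one$, with the following property. Suppose that a proper $L\in\Rp^{k\times n}$ and a reduced PCS satisfy~\eqref{eq:values} for the suprema of all costs $\int_0^1c(t)z(t)\,dt$ with $|c|\le1$. Then
\[
\log k=\Omega\big(\eps^{-3}\log^{-9}(1/\eps)\big).
\]
\end{theorem}

The dimension and the rates of this PCS grow as $\eps\to0$, and the same holds in part (ii) below. Giving up properness does not remove the exponential, but giving up linearity does.

\begin{theorem}[Linear versus Nonlinear Aggregation]\label{thm:sep}\leavevmode
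\begin{itemize}
\item[(i)] Every PCS with $l$ outputs and a gauge has a continuous $\eps$-sufficient map into $\R^k$ with $k=\tilde\calO(l^8\eps^{-12})$.
\item[(ii)] For every sufficiently small $\eps$ there is a PCS with one non-negative output, $\tau=1$ and gauge $2\cdot\one$, for which every linear $\eps$-sufficient map into $\R^k$ has $\log k=\Omega(\eps^{-1/4})$.
\end{itemize}
\end{theorem}

Part (ii) is caused by the matrix controls. If $\lb=\ub$, sampling the unforced output at $\calO(1/\eps)$ times is a linear $\eps$-sufficient map.

\begin{remark}[Intervals are essential]\label{rem:coupled}
Let $x_1,\dots,x_n$ be constant and let $\partial_t z=\sum_ia_i(t)x_i$, where $a_i\ge0$ and $\sum_ia_i\le1$. With $z$ counted as a state, $\one$ satisfies the gauge inequalities for $\tau=1$. From $z(0)=0$, the largest $z(1)$ is $\max_ix_i$. It equals $1$ at each of $e_i$, $e_j$ and $e_i+e_j$. If $i\ne j$ share a block, the value of a reduced bilinear model at $L(e_i+e_j)$ is the sum of its values at $Le_i$ and $Le_j$, by homogeneity. So $2-2\eps\le1+2\eps$, and $n$ blocks are needed when $\eps<1/4$.
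\end{remark}

\subsection{Control reconstruction and the key estimate}

A reduced optimal control is transferred to the original system by keeping $u$ and tracking the reduced output.

\begin{proposition}[Control Reconstruction]\label{prop:rec}
Let $L$ be a proper $\eps$-lumping, $\hat z\in\hat Z(Lx_0,Lf)$ and $\mu=\mu(x_0,f)$. From $\calO(\eps^{-2}\log(l/\eps))$ solutions of~\eqref{eq:pcs} and~\eqref{eq:costate}, one obtains $A(\cdot)\in[\lb;\ub]$ whose output is within $5\eps\mu$ of $\hat z$.
\end{proposition}

If $\hat z$ comes from an optimal reduced control, the reconstructed control is therefore optimal up to six times the right-hand side of~\eqref{eq:values}.

Call a PCS \emph{normalized} if $\tau=1$, $\one\ub\le0$, $\|O_\nu\|\le1$ and $\|O_\nu A\|\le1$ for all $\nu$ and $A\in[\lb;\ub]$. Any PCS with a gauge can be normalized. First rescale time by $\tau$ and the state by $\diag(\lambda)$. Then replace $(A,O,f)$ by $(A-I,O/2,\eu^{-t}f)$, which multiplies outputs by $\eu^{-t}/2$. Undoing these steps in a reduced model keeps $L$ proper and multiplies errors by at most $2\eu$.

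For an integer $M\ge2$, let $X$ be the set of tests supported on $\{0,1/M,\dots,1\}$ whose atoms are integer multiples of $1/(lM(M+1))$. Then $\log|X|=\calO(lM\log(lM))$. The next result limits how many initial states optimal control can distinguish.

\begin{proposition}[Entropy of Optimal Values]\label{prop:entropy}
Fix a normalized PCS. Consider points $x\ge0$ with $\one x=1$, any two of which satisfy $\max_{c\in X}|P(c)(x-x')|>1/M$. Their number is at most $\exp\big(\calO(l^2M^3\log^3(lM))\big)$.
\end{proposition}

Merging similar states is not yet enough, because every transition between blocks incurs an error and there may be arbitrarily many transitions. The construction below slows the system down and then makes such errors rare.

\section{Computation of approximate proper lumping}\label{sec:alg}

Fix a normalized PCS and an integer $M\ge2$. Put $h=M^{-3}$ and $\theta=\one(I-\lb)^{-1}$.

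\begin{enumerate}
\item \emph{Narrow the intervals.} Let $\rho_i=\min(1,5M\theta_i)$, $\Delta'=\diag(\rho)\Delta$ and $\lb'=\ub-\Delta'$.

\item \emph{Remove fast rates.} Let $G=(I-h\lb')^{-1}$, $W=h\Delta'G$ and $T(p)=pG+p^+W$. For $c\in X$ with atom $c^{(a)}$ at time $a/M$, compute
\[
q^{(M)}=c^{(M)}O,\qquad q^{(a)}=T^{M^2}(q^{(a+1)})+c^{(a)}O,\qquad Q(c)=q^{(0)}.
\]
Let $\mathcal Q$ consist of the rows $\pm O_\nu$ and all rows to which $T$ was applied.

\item \emph{Sample.} We shall see that $G,W\ge0$ and $\one(G+W)\le\one$. So the $2n$ entries in column $j$ of $G$ and $W$, together with a null outcome, form a probability distribution. Replace them by their empirical frequencies in $s=\lceil2M^8\ln(4|\mathcal Q|)\rceil$ independent draws. This defines $G^\#$, $W^\#$ and $T^\#(p)=pG^\#+p^+W^\#$. Repeat the draws for column $j$ until $|T^\#(q)_j-T(q)_j|\le M^{-4}$ for all $q\in\mathcal Q$. Put
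\[
\Pi=G^\#+W^\#,\qquad \lb^\#=(G^\#-I)/h,\qquad \ub^\#=(\Pi-I)/h .
\]

\item \emph{Choose representatives.} Greedily select a maximal set $\mathcal R$ of indices at pairwise distance greater than $27/M$, for the distance $\max_{c\in X}|Q_i(c)-Q_j(c)|$.

\item \emph{Lump.} Draw an edge $j\to i$ when $\Pi_{ij}>0$. Let $\mathcal N$ be the set of indices reachable from $\mathcal R$ in at most $M^3$ steps, and let $k=|\mathcal N|$. Set $[i]=i$ for $i\in\mathcal N$; otherwise let $[i]$ be a representative nearest to $i$ in the distance of Step 4. Index the reduced variables by $\mathcal N$, define $Le_i=e_{[i]}$, and let $E:\R^{\mathcal N}\to\R^n$ be the inclusion. Return $L$ and
\[
\lbb=L\lb^\#E,\qquad\ubb=L\ub^\#E,\qquad\hat O=OE .
\]
\end{enumerate}

Since $LE=I$, the matrix $L$ is proper and $\lbb\le\ubb$ are Metzler.

\begin{proposition}[Accuracy]\label{prop:acc}
The costates of the returned PCS satisfy $\|\hat P(c)L-P(c)\|\le139/M$ for every test $c$.
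\end{proposition}

\begin{theorem}[Complexity]\label{thm:alg}
Given a PCS and a gauge, a lumping as in Theorem~\ref{thm:upper} and its reduced PCS are computed by a randomized algorithm that is always correct. Its expected number of arithmetic operations, comparisons and random draws is
\[
\calO(n^3)+n^2\exp\big(\calO(l\eps^{-1}\log(l/\eps))\big).
\]
\end{theorem}

\section{Conclusion}

Exact optimality-preserving lumping requires a special structure~\cite{source}. We have shown that its approximate version requires only a gauge, and that for a fixed number of outputs the worst-case number of blocks is $\exp(\eps^{-3+o(1)})$. This number is very large, so the results describe the limits of lumping and do not by themselves give a practical tool. The logarithmic factors, the dependence on $l$ and the exponent under uniformly bounded rates remain open. So does the existence of nonlinear reductions of polynomial dimension with closed dynamics.

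\section*{Appendix}

\subsection*{A. Duality and control reconstruction}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Every state trajectory is non-negative and satisfies $\lb x\le\partial_tx-f\le\ub x$. Conversely, an absolutely continuous $x\ge0$ satisfying these inequalities is generated by
\begin{equation}\label{eq:control}
A=\lb+\diag(a)\Delta,\qquad a_i=\frac{(\partial_tx-f-\lb x)_i}{(\Delta x)_i}\in[0,1],
\end{equation}
with $0/0=0$. Hence the trajectories form a convex set. Integration by parts in~\eqref{eq:costate} gives
\[
\langle c,z\rangle=p(0)x_0+\int_0^\tau\big(p\,\partial_tx-H(p)x\big)dt
=p(0)x_0+\int_0^\tau pf\,dt+\int_0^\tau\big(pA-H(p)\big)x\,dt .
\]
We have $pA\le H(p)$, with equality for the stated control.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Take a time grid of mesh at most $\eps\tau/6$. We use the Hedge algorithm~\cite{fs}. Given $K$ experts with gains in $[-g,g]$, it chooses distributions over the experts such that, after $N$ rounds, no expert's average gain exceeds the average expected gain by more than $\calO(g\sqrt{\log K/N})$.

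Our experts are triples consisting of a sign, an index $\nu$ and a grid time $t$. A distribution over them defines a test $c$. In each round compute $z\in Z(x_0,f)$ maximizing $\langle c,z\rangle$, and assign the gains $\pm(\hat z_\nu(t)-z_\nu(t))$. These are $\calO(\mu)$ in absolute value. The expected gain is $\langle c,\hat z-z\rangle\le\eps\mu$, because $\hat z$ is within $\eps\mu$ of $Z(x_0,f)$.

After $\calO(\eps^{-2}\log(l/\eps))$ rounds, the average $\bar z$ of the computed outputs is within $2\eps\mu$ of $\hat z$ on the grid. It is generated by~\eqref{eq:control}, applied to the average state trajectory. The difference of two elements of $Z(x_0,f)$ has derivative at most $2\eu\mu/\tau$. Comparing $\bar z$ with elements nearly closest to $\hat z$ therefore gives the bound $(3+1+1)\eps\mu$ at all times.
\end{proof}

From now on $\tau=1$. We use three elementary facts about a PCS with $\one\ub\le0$.

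\begin{itemize}
\item[(F1)] For all $p,q$ there is $A\in[\lb;\ub]$ with $H(p)-H(q)=(p-q)A$. Indeed, $p_i^+-q_i^+=a_i(p_i-q_i)$ for some $a_i\in[0,1]$.
\item[(F2)] The transition matrices of any $A(\cdot)\in[\lb;\ub]$ lie between $0$ and those of $\ub$. So if $-\partial_tv=vA(t)+r(t)$, then $v\ge0$ whenever $v(1)\ge0$ and $r\ge0$. If $v(1)=0$, then $|v(0)|\le\int_0^1|r(t)|\eu^{\ub t}dt$.
\item[(F3)] By (F1) and (F2), the flow $\phi_t$ of $\partial_tp=H(p)$ is nonexpansive. Hence $\|H(\phi_tp)\|$ is nonincreasing in $t$. Applying (F1) at each atom, the costate of any $c\in X$ satisfies $\|H(p(t))\|\le\max_{\nu,A}\|O_\nu A\|$.
\end{itemize}

For a test $c$, define $\lfloor c\rfloor\in X$ by moving the mass at each time $t$ to $\lfloor Mt\rfloor/M$ and rounding the atoms towards zero.

\begin{lemma}\label{lem:round}
If $\one\ub\le0$, $\|O_\nu\|\le1$ and $\|O_\nu A\|\le2$ for all $\nu,A$, then $\|P(c)\|\le1$ and $\|P(c)-P(\lfloor c\rfloor)\|\le3/M$.
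\end{lemma}
\begin{proof}
The entry $P_j(c)$ is the maximum of $\langle c,z\rangle$ over $Z(e_j,0)$. These trajectories are bounded by $1$ and are $2$-Lipschitz. Moving the mass changes $\langle c,z\rangle$ by at most $2/M$, and rounding changes it by at most $1/M$.
\end{proof}

\subsection*{B. Proof of Proposition~\ref{prop:entropy}}

Let the PCS be normalized. Since $\theta=\int_0^\infty\eu^{-t}\one\eu^{\lb t}dt$, we have $0<\theta\le\one$. From $\theta\lb=\theta-\one$ we obtain
\begin{equation}\label{eq:theta}
\theta\Delta\le\theta\ub+\one,\qquad\text{and hence}\qquad\int_0^1\theta\Delta\eu^{\ub t}dt\le\theta\eu^{\ub}-\theta+\one\le2\cdot\one .
\end{equation}
This inequality takes the place of any bound on the rates. Moreover, $O_\nu=O_\nu(I-\lb)(I-\lb)^{-1}$ gives $|O_\nu|\le2\theta$, so that
\begin{equation}\label{eq:var}
|O_\nu|+\int_0^1|O_\nu\lb\eu^{\lb t}|\,dt\le(2+\eu)\theta\le5\theta .
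\end{equation}
By variation of constants, every costate splits as $p=\ell+g$, where
\begin{align}
\ell(t)&=C(t)O+\int_t^1C(r)O\lb\eu^{\lb(r-t)}dr,\label{eq:ell}\\
g(t)&=\int_t^1\big(\ell(r)+g(r)\big)^+\Delta\,\eu^{\lb(r-t)}dr.\label{eq:g}
\end{align}
Since $g\ge0$, inequality~\eqref{eq:var} implies, for every test,
\begin{equation}\label{eq:neg}
p(t)^-\le5\theta .
\end{equation}

For $\mathcal G\subseteq\R^N$ let $w(\mathcal G)=\E\sup_{g\in\mathcal G}\sum_a\xi_ag_a$, where the $\xi_a$ are independent uniform signs. This quantity is additive under Minkowski sums and unchanged by convex hulls. The contraction inequality~\cite[Lemma 26.9]{ssbd} states that applying a $1$-Lipschitz function to every coordinate does not increase $w$.

\begin{lemma}\label{lem:peel}
Let $\mathcal L\subseteq\R^N$ be compact and convex with $0\in\mathcal L$. There is a closed convex set $\mathcal K\ni0$ with $w(\mathcal K)\le w(\mathcal L)$ such that $(a\ell+bg)^+\in(a+b)\mathcal K$ for all $\ell\in\mathcal L$, $g\in\mathcal K$ and $a,b\ge0$.
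\end{lemma}
\begin{proof}
Let $\mathcal G_0=\{0\}$ and $\mathcal G_{r+1}=\conv\{(\ell+g)^+:\ell\in\mathcal L,\ g\in\mathcal G_r\}$. By contraction, $w(\mathcal G_r)\le r\,w(\mathcal L)$. Let $\mathcal K$ be the set of points whose distance to $\mathcal G_r/r$ tends to zero. It is closed and convex, contains $0$, and satisfies $w(\mathcal K)\le w(\mathcal L)$.

For $g\ge0$ and $j\ge0$ we have $(\ell+(j\ell+g)^+)^+=((j+1)\ell+g)^+$, as one checks in each coordinate according to the sign of $\ell$. Thus $g\in\mathcal G_{r-j}$ implies $(j\ell+g)^+\in\mathcal G_r$. For the last claim we may assume $a+b=1$. Take $j=\lfloor ar\rfloor$ and $g_r\in\mathcal G_{r-j}$ with $g_r/r\to bg$. Then $(j\ell+g_r)^+/r$ lies in $\mathcal G_r/r$ and tends to $(a\ell+bg)^+$.
\end{proof}

\begin{lemma}\label{lem:rad}
For any $c^1,\dots,c^N\in X$, the set of vectors $(P(c^a)x)_{a\le N}$ with $x\ge0$ and $\one x=1$ has $w\le30\sqrt{lN}$.
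\end{lemma}
\begin{proof}
Regard $C_\nu(t)$, $\ell_i(t)$ and $g_i(t)$ as vectors in $\R^N$, with one coordinate per test. Let
\[
\mathcal L=\sum_{\nu=1}^l\conv\{\pm C_\nu(t):0\le t\le1\},
\]
and take $\mathcal K$ from Lemma~\ref{lem:peel}. By~\eqref{eq:var} and~\eqref{eq:ell}, $\ell_i(t)\in5\theta_i\mathcal L$.

Put $b(t)=5\int_t^1\theta\Delta\eu^{\ub(r-t)}dr$. Its entries are at most $10$ by~\eqref{eq:theta}. Since $-\partial_tb=b\lb+(5\theta+b)\Delta$, we also have
\[
b(t)=\int_t^1\big(5\theta+b(r)\big)\Delta\,\eu^{\lb(r-t)}dr .
\]
The kernel $\Delta\eu^{\lb(r-t)}$ is non-negative. By Lemma~\ref{lem:peel}, the property ``$g_i(t)\in b_i(t)\mathcal K$ for all $i,t$'' is therefore preserved by the Picard iteration for~\eqref{eq:g}. It holds for the initial iterate $0$, so it holds for the solution. Thus $p_i(0)\in5\mathcal L+10\mathcal K$ for all $i$, and the set in the statement has $w\le15\,w(\mathcal L)$.

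Finally, $w(\mathcal L)=\sum_\nu\E\max_t|\sum_a\xi_aC^a_\nu(t)|$ is convex in each test. To bound it, we may assume that each $c^a$ is a signed unit atom in one component. If $N_\nu$ tests use component $\nu$, the $\nu$-th term is at most the expected maximal modulus of a simple random walk of length $N_\nu$. By Doob's inequality this is at most $2\sqrt{N_\nu}$. Hence $w(\mathcal L)\le2\sqrt{lN}$.
\end{proof}

The next lemma follows the method of~\cite{rv}. We prove it in the form needed here.

\begin{lemma}\label{lem:rv}
Let $\mathcal F\subseteq[-1,1]^X$ be nonempty, with pairwise maximum distances greater than $\gamma$. Suppose that its restriction to any $N$ points has $w\le K\sqrt N$. Put $\Lambda=\lceil\log_2\log_2(8|X|)\rceil$ and $\beta=\gamma/(2\Lambda+2)$. Then
\[
\log|\mathcal F|\le8K^2\beta^{-2}\log\big(1+|X|(1+2/\beta)\big).
\]
\end{lemma}
\begin{proof}
Consider pairs $(Y,y)$ with $Y\subseteq X$ and $y:Y\to\beta\mathbb Z$. Say that $\mathcal F$ \emph{shatters} the pair if, for each $Y'\subseteq Y$, some $F\in\mathcal F$ has $F\ge y+\beta$ on $Y'$ and $F\le y$ on $Y\setminus Y'$. Let $\operatorname{sh}(\mathcal F)$ count the shattered pairs, including the empty one. Shattering implies $|Y|\beta/2\le K\sqrt{|Y|}$, so
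\[
\operatorname{sh}(\mathcal F)\le\big(1+|X|(1+2/\beta)\big)^{4K^2/\beta^2}.
\]
It remains to show $\operatorname{sh}(\mathcal F)\ge|\mathcal F|^{1/2}$. We use induction, the case of one element being clear.

Let $|\mathcal F|\ge2$ and let $\bar F$ be a pointwise median. At most one element is uniformly within $\gamma/2$ of $\bar F$. After replacing $\mathcal F$ by $-\mathcal F$ if necessary, there is thus $c\in X$ such that a fraction at least $1/(4|X|)$ of the elements have $F(c)>\bar F(c)+\gamma/2$. Let $y_0$ be the least element of $\beta\mathbb Z$ with $y_0\ge\bar F(c)$, and let $\pi_r$ be the fraction with $F(c)>y_0+r\beta$. Then $\pi_0\le1/2$ and $\pi_\Lambda\ge1/(4|X|)>2^{-2^\Lambda}$. So $\pi_{r+1}\ge\pi_r^2$ for some $r<\Lambda$.

Put $y_*=y_0+r\beta$, $\mathcal F_-=\{F(c)\le y_*\}$ and $\mathcal F_+=\{F(c)>y_*+\beta\}$. These sets are nonempty and disjoint. A pair shattered by both does not involve $c$. Adding $c$ to it at level $y_*$ gives a pair shattered by $\mathcal F$ but by neither subset. Therefore
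\[
\operatorname{sh}(\mathcal F)\ge\operatorname{sh}(\mathcal F_-)+\operatorname{sh}(\mathcal F_+)\ge\big(\sqrt{1-\pi_r}+\pi_r\big)|\mathcal F|^{1/2}\ge|\mathcal F|^{1/2}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:entropy} follows by applying Lemma~\ref{lem:rv} to the functions $c\mapsto P(c)x$, with $\gamma=1/M$, $K=30\sqrt l$ and $\Lambda=\calO(\log(lM))$.

\subsection*{C. Proofs of Proposition~\ref{prop:acc} and Theorems~\ref{thm:upper} and~\ref{thm:alg}}

We use two classical estimates for the flow $\phi_t$ of a Lipschitz vector field $H$ on a Banach space. If $\mathcal J_h=(I-hH)^{-1}$ is everywhere defined and nonexpansive for every $h>0$, then~\cite{cl}
\begin{equation}\label{eq:cl}
\|\phi_{Nh}p-\mathcal J_h^Np\|\le2\sqrt N\,h\,\|H(p)\|.
\end{equation}
If $H=(T-I)/h$ with $T$ nonexpansive, then~\cite{mo}
\begin{equation}\label{eq:mo}
\|\phi_{Nh}p-T^Np\|\le\sqrt N\,h\,\|H(p)\|.
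\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
We follow the five steps of Section~\ref{sec:alg}. Primes refer to the PCS with bounds $[\lb';\ub]$, which is normalized because $\lb\le\lb'\le\ub$. The symbol $\#$ refers to the bounds $[\lb^\#;\ub^\#]$. Both systems have output matrix $O$.

\emph{Step 1.} Let $p$ be a costate of the original system. We claim that $\rho_i(p_i-1/M)^-\ge p_i^-$. This is clear if $p_i\ge0$ or $\rho_i=1$. Otherwise the left side is at least $\rho_i/M=5\theta_i$, and~\eqref{eq:neg} applies. Since $\one\ub\le0$, it follows that
\[
H'(p-\one/M)\ge H(p)\ge H'(p).
\]
By (F1) and (F2), $p-\one/M\le p'\le p$. So $\|P(c)-P'(c)\|\le1/M$ for every test.

\emph{Step 2.} We have $G,W\ge0$ and $T(p)=p+hH'(p)G$. In particular,
\[
\one(G+W)=T(\one)=\one+h\one\ub G\le\one .
\]
So $T$ is nonexpansive and $\|T(p)-p\|\le h\|H'(p)\|$.

The resolvent $\mathcal J=(I-hH')^{-1}$ is everywhere defined. Indeed, $\mathcal Jp$ is the fixed point of $q\mapsto pG+q^+W$, which is a strict contraction because $\one G$ has positive entries. Put $\bar G=(I-h\ub)^{-1}$, so that $\one\bar G\le\one$. By (F1), $|\mathcal Jp-\mathcal Jq|\le|p-q|\bar G$. These arguments work for every $h>0$, so~\eqref{eq:cl} applies.

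Let $\|H'(p)\|\le1$, $N=M^2$ and $q_r=T^r(p)$. Then $\|q_{r+1}-q_r\|\le h$, and
\[
q_{r+1}=\mathcal J\big(q_r+h(q_r^+-q_{r+1}^+)\Delta'\big).
\]
By~\eqref{eq:theta}, the perturbation inside $\mathcal J$ is bounded in absolute value by $h^2\one\Delta'\le5Mh^2(\theta\ub+\one)$. Using $h\ub\bar G^r=\bar G^r-\bar G^{r-1}$, we obtain
\[
|q_N-\mathcal J^Np|\le5Mh^2\sum_{r=1}^N(\theta\ub+\one)\bar G^r
\le5Mh\big(\theta\bar G^N+Nh\one\big)\le10M^{-2}\one .
\]
Together with~\eqref{eq:cl}, this gives $\|T^N(p)-\phi'_{1/M}p\|\le12M^{-2}$. By (F3), this applies at every grid time to the costate $p'$ of any $c\in X$. Summing over the $M$ intervals and using nonexpansiveness gives $\|Q(c)-P'(c)\|\le12/M$. Hence
\begin{equation}\label{eq:PQ}
\|Q(c)-P(c)\|\le13/M\qquad(c\in X).
\end{equation}

\emph{Step 3.} All $q\in\mathcal Q$ satisfy $\|q\|\le1$. The entry $T^\#(q)_j$ is an average of $s$ independent variables in $[-1,1]$ with mean $T(q)_j$. By Hoeffding's inequality, an attempt for column $j$ fails with probability at most $2|\mathcal Q|\exp(-sM^{-8}/2)\le1/2$.

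The map $T^\#$ is nonexpansive, $H^\#=(T^\#-I)/h$ and $\one\ub^\#\le0$. Since $\pm O_\nu\in\mathcal Q$, we have $\|H^\#(\pm O_\nu)\|\le1+1/M$. Thus $\|O_\nu A\|\le2$ for all $A\in[\lb^\#;\ub^\#]$.

Replacing $T$ by $T^\#$ in the $M^3$ steps that define $Q(c)$ changes the result by at most $1/M$. By (F3) and~\eqref{eq:mo}, replacing $(T^\#)^{M^2}$ by $\phi^\#_{1/M}$ costs at most $2M^{-2}$ per interval. So $\|P^\#(c)-Q(c)\|\le3/M$ for $c\in X$. By Lemma~\ref{lem:round} and~\eqref{eq:PQ}, every test satisfies
\begin{equation}\label{eq:sharp}
\|P^\#(c)-Q(\lfloor c\rfloor)\|\le6/M,\qquad\|P^\#(c)-P(c)\|\le22/M .
\end{equation}

\emph{Step 4.} Maximality of $\mathcal R$ and~\eqref{eq:sharp} give $|P_i^\#(c)-P^\#_{[i]}(c)|\le\delta:=39/M$ for all $i$ and all tests. A costate at time $t$ equals the costate at time $0$ of the test restricted to $[t,1]$ and shifted by $-t$. Hence $\|p^\#(t)EL-p^\#(t)\|\le\delta$ at all times.

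\emph{Step 5.} Since $(qL)^+=q^+L$, the reduced system has $\hat H(q)=H^\#(qL)E$. Also $\one\ubb\le0$. The difference $v=\hat p-p^\#E$ is absolutely continuous with $v(1)=0$. By (F1), $-\partial_tv=vR(t)+r(t)$, where $R(t)\in[\lbb;\ubb]$ and
\[
r=\big(H^\#(p^\#EL)-H^\#(p^\#)\big)E .
\]
The rows $p^\#EL$ and $p^\#$ agree on $\mathcal N$. So $|r|\le\delta\eta$, where $\eta_j=h^{-1}\sum_{i\notin\mathcal N}\Pi_{ij}$.

For $j\in\mathcal N$, let $\psi_j\in[0,1]$ be $h$ times the number of steps needed to reach $j$ from $\mathcal R$. Along an edge $j\to i$ with $i\in\mathcal N$ we have $\psi_i\le\psi_j+h$. Along an edge with $i\notin\mathcal N$ we have $\psi_j=1$ and $\psi_{[i]}=0$. Consequently,
\[
(\psi\ubb+\eta)_j=\frac1h\Big(\sum_{i\in\mathcal N}\Pi_{ij}\psi_i+\sum_{i\notin\mathcal N}\Pi_{ij}-\psi_j\Big)\le1 .
\]
By (F2),
\[
|v(0)|\le\delta\int_0^1(\one-\psi\ubb)\eu^{\ubb t}dt\le\delta(\one+\psi)\le2\delta\one .
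\]
Thus $\|\hat P(c)L-P^\#(c)\|\le3\delta$. With~\eqref{eq:sharp}, the total error is at most $139/M$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:alg}]
Normalize the PCS and take $M=\lceil800/\eps\rceil$. By Proposition~\ref{prop:acc} and shifting of tests, $\|\hat p(t)L-p(t)\|\le139/M$ at all times. By Proposition~\ref{prop:dual}, the support functions of the convex sets $Z(x_0,f)$ and $\hat Z(Lx_0,Lf)$ differ by at most $(139/M)(\one x_0+\int\one f)$. The same bound holds for their Hausdorff distance. Since $2\eu\cdot139<800$, undoing the normalization gives a proper $\eps$-lumping with weights $\lambda_i$.

By~\eqref{eq:PQ}, the points $e_j$ with $j\in\mathcal R$ satisfy the hypothesis of Proposition~\ref{prop:entropy}. Every index has at most $s$ outgoing edges, so $k\le|\mathcal R|\,s^{M^3+1}$. Since $|\mathcal Q|\le M^3|X|+2l$, we have $\log s=\calO(\log(lM))$. This proves the bound on $k$.

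Computing $\theta$, $G$ and $W$ takes $\calO(n^3)$ operations. Each column needs at most two sampling attempts in expectation. All remaining work is bounded by $n^2$ times a polynomial in $l$, $M$ and $|X|$.
\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm:lower}}

Here $l=1$ and tests are densities $c(t)$ with $|c|\le1$. We first allow time-dependent coefficients, and then remove them with a clock.

A \emph{timed network} is a finite set $\mathcal V$ of nodes with $1$-Lipschitz outputs $o_v:[0,1]\to[0,1]$ and continuous rates $\omega_{v'v}(t)\ge0$ from $v$ to $v'$, such that $\sum_{v'}\omega_{v'v}\le1$. Its costates are defined by
\begin{equation}\label{eq:timed}
p_v(t)=\int_t^1\Big(c(r)o_v(r)+\sum_{v'}\omega_{v'v}(r)\,p_{v'}(r)^+\Big)dr .
\end{equation}

\begin{lemma}\label{lem:clock}
Fix a timed network, finitely many densities $c$, and $\eps>0$. There is a PCS with one non-negative output and gauge $2\cdot\one$, containing distinct states $(v,0)$ for $v\in\mathcal V$, such that $|P_{(v,0)}(c)-p_v(0)|\le\eps$ for all these $v$ and $c$.
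\end{lemma}
\begin{proof}
Take states $(v,a)$, $0\le a\le N$, with outputs $o_v(a/N)$. Let $\lb$ move mass from $(v,a)$ to $(v,a+1)$ at rate $N$ for $a<N$, with diagonal entry $-N$. Let $\Delta$ have entry $\omega_{v'v}(a/N)$ from $(v,a)$ to $(v',a)$. All other entries are zero. Then $\one\ub\le\one$, $\|O\|\le1$ and $\|OA\|\le2$, so $2\cdot\one$ is a gauge.

Let $a_t$ be a Poisson process of rate $N$ stopped at $N$, and let $\tilde p$ be the costate of this PCS. Variation of constants gives
\[
\tilde p_{(v,a_t)}(t)=\E\Big[\int_t^1\Big(c(r)o_v(a_r/N)+\sum_{v'}\omega_{v'v}(a_r/N)\,\tilde p_{(v',a_r)}(r)^+\Big)dr\ \Big|\ a_t\Big].
\]
As $N\to\infty$, $a_r/N\to r$ in probability. So $\eta(t)=\max_v\E|\tilde p_{(v,a_t)}(t)-p_v(t)|$ satisfies $\eta(t)\le o(1)+|\mathcal V|\int_t^1\eta$, uniformly in $t$. Gronwall's inequality gives $\eta(0)\to0$.
\end{proof}

Fix $d\ge3$ and put $D=2^d$. For $S,b\subseteq\{1,\dots,d\}$ let $\chi_S(b)=(-1)^{|S\cap b|}$. A \emph{tent} on an interval is a symmetric triangular function supported on it. We build a network with three layers.

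\emph{Leaves.} Split $[2/3,1]$ into equal intervals $I_0,\dots,I_d$. Let $\varphi_a$ be the tent on $I_a$ with slopes $\pm1$; its area is $\alpha=1/(36(d+1)^2)$. For $S\ne\emptyset$ and $0\le r<d$, the leaf $(S,r)$ has no outgoing rates and has output $(\sum_{a\in S}\varphi_a+r\varphi_0)/d$.

Say that $c$ \emph{encodes} $b$ if it equals $-1$ on $I_0$, $1$ on $I_a$ for $a\in b$, and $0$ on the other $I_a$. In that case
\[
p_{(S,r)}(t)=\alpha(|S\cap b|-r)/d\qquad(t\le2/3).
\]

\emph{Gates.} Let $\gamma_0=-2$ and $\gamma_r=4(-1)^{r+1}$ for $r\ge1$. Comparing increments shows that $\sum_{r<d}\gamma_r(j-r)^+=(-1)^j-1$ for $j=0,\dots,d$.

A gate is specified by a nonempty family $\mathcal S$ of nonempty sets and by coefficients $y_S\in[-1,1]$ for $S\in\mathcal S$. Its output is $1$. For $S\in\mathcal S$, its rate to the leaf $(S,r)$ is $(4+y_S\gamma_r)/(8d|\mathcal S|)$ times the tent of height $1$ on $[1/3,2/3]$. These rates are non-negative and sum to at most $1$. If $c$ encodes $b$ and $t\le1/3$, the gate's costate is
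\begin{equation}\label{eq:gate}
C(t)+g_{\mathcal S}(b)+\frac{\alpha}{48d^2|\mathcal S|}\sum_{S\in\mathcal S}y_S\big(\chi_S(b)-1\big),
\end{equation}
where $g_{\mathcal S}$ does not depend on $y$. The last two terms have sum in $[0,\alpha/6]$.

Let $\mathcal B$ be the set of $\{0,1\}$-valued functions $F$ of $b$ such that $F(\emptyset)=0$ and the coefficients $\hat F(S)=D^{-1}\sum_bF(b)\chi_S(b)$ satisfy $|\hat F(S)|\le2\sqrt{d/D}$ for all $S\ne\emptyset$. For a uniformly random $F$ with $F(\emptyset)=0$, each such coefficient has mean $-1/(2D)$. By Hoeffding's inequality it deviates by more than $\sqrt{d/D}$ with probability at most $2\eu^{-2d}$. A union bound gives $|\mathcal B|\ge2^{D-2}$.

For $F\in\mathcal B$ we have $F=\sum_{S\neq\emptyset}\hat F(S)(\chi_S-1)$. Take the gate that uses all nonempty sets and has $y_S=\hat F(S)/(2\sqrt{d/D})$. For this gate,~\eqref{eq:gate} becomes
\[
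C(t)+g(b)+\kappa F(b),\qquad\kappa=\frac{\alpha\sqrt D}{96\,d^{5/2}(D-1)}=\Theta\big(D^{-1/2}d^{-9/2}\big),
\]
with $g$ independent of $F$.

\emph{Roots.} Let $K=\lfloor1/(6\kappa)\rfloor$, and view $\mathcal B^K$ as a set of binary strings of length $KD$. A Hamming ball of radius $KD/10$ has at most $2^{0.47KD}$ points. Greedy selection therefore gives $\mathcal C\subseteq\mathcal B^K$ with pairwise distances at least $KD/10$ and
\[
|\mathcal C|\ge2^{K(D-2)-0.47KD}\ge2^{KD/4}.
\]
Split $[0,1/3]$ into $2K$ equal intervals, and call the even-numbered ones windows $1,\dots,K$. For each $\mathbf F=(F_1,\dots,F_K)\in\mathcal C$ add a root with output $0$. During window $i$ it feeds the gate of $F_i$, at a rate given by the tent of height $1$ on that window. This tent has area $1/(12K)$.

\emph{Tests.} Given $\mathbf F$ and $b$, let $c_{\mathbf F,b}$ encode $b$ and have $C(t)=-g(b)-\kappa F_i(b)$ on window $i$. Let $C$ be constant before the first window and affine on the remaining gaps. Between windows the slope is at most $6K\kappa\le1$ in absolute value. On $[1/3,2/3]$ it is at most $3\big(\frac{d-1}{3(d+1)}+\frac\alpha6\big)\le1$. So $|c_{\mathbf F,b}|\le1$. For this test,~\eqref{eq:timed} gives
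\begin{equation}\label{eq:root}
p_{\mathbf F'}(0)=\frac{\kappa}{12K}\,\big|\{i:F'_i(b)>F_i(b)\}\big|\qquad(\mathbf F'\in\mathcal C).
\end{equation}
For the test $c\equiv1$, the gates have costates in $[2/3,1+\alpha/3]$ on $[0,1/3]$. Hence every root has $p_{\mathbf F}(0)\in[1/18,1/11]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the largest $d$ with $\kappa\ge2200\eps$. Then $\kappa=\Theta(\eps)$, $d=\Theta(\log(1/\eps))$ and $KD=\Theta(\eps^{-3}d^{-9})$. Apply Lemma~\ref{lem:clock} to the network and the tests above. Write $L_{\mathbf F}$ for the column of $L$ at the state $(\mathbf F,0)$. By~\eqref{eq:values} and Proposition~\ref{prop:dual}, each of these tests satisfies
\[
|\hat P(c)L_{\mathbf F}-p_{\mathbf F}(0)|\le3\eps .
\]
For $c\equiv1$ this gives $\hat P(c)L_{\mathbf F}\in[1/20,1/10]$. So each root lies in a block, and the columns of two roots in one block are proportional with ratio at most $2$.

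Suppose that $\mathbf F\ne\mathbf F'$ share a block. For some $b$, we have $F_i(b)\ne F_i'(b)$ for at least $K/10$ indices $i$. After exchanging the two roots if necessary, $F'_i(b)>F_i(b)$ for at least $K/20$ indices. For $c=c_{\mathbf F,b}$, formula~\eqref{eq:root} gives $p_{\mathbf F}(0)=0$ and $p_{\mathbf F'}(0)\ge\kappa/240$. Thus $|\hat P(c)L_{\mathbf F}|\le3\eps$ and $|\hat P(c)L_{\mathbf F'}|\le6\eps$. It follows that $\kappa/240\le9\eps$, a contradiction. Therefore $k\ge|\mathcal C|\ge2^{KD/4}$.
\end{proof}

\subsection*{E. Proof of Theorem~\ref{thm:sep}}

\begin{proof}[Proof of (i)]
Normalize the PCS and put $\eta=\eps/30$. By Proposition~\ref{prop:entropy} and Lemma~\ref{lem:round}, for $0<\delta\le1/2$ the simplex $\{x\ge0:\one x=1\}$ has a $\delta$-net for $\dist$ of size $N(\delta)$, where $\log N(\delta)=\calO(l^2\delta^{-3}\log^3(l/\delta))$.

Let $x^1,\dots,x^N$ be such an $\eta$-net and put $\beta=\ln(8N)/\eta$. With independent standard exponential variables $\xi_j$, define the $\beta$-Lipschitz function
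\[
F(x)=\min_j\big(\ln\xi_j+\beta\dist(x,x^j)\big).
\]
The minimum is attained at $j$ with probability proportional to $\exp(-\beta\dist(x,x^j))$. Let $F_0(x)$ be the minimum over those $j$ with $\dist(x,x^j)\le2\eta$. Then $F(x)\ne F_0(x)$ with probability at most $N\eu^{-\beta\eta}=1/8$.

If $\dist(x,x')>4\eta$, then $F_0(x)$ and $F_0(x')$ are independent. Each is the logarithm of an exponential variable, so its density is at most $1/\eu$. Hence $|F(x)-F(x')|\le1/4$ has probability at most $1/4+1/(2\eu)<1/2$.

Put $\delta=1/(8\beta)\le\eta/2$ and fix a $\delta$-net. By a union bound, there are $\lceil2\log_2N(\delta)\rceil$ realizations of $F$ such that any two net points at distance greater than $4\eta$ differ by more than $1/4=2\beta\delta$ in one of them. The map $\pi_0$ formed by these realizations thus separates all points of the simplex at distance greater than $5\eta$.

Set $\pi(x)=(\one x)\big(1,\pi_0(x/\one x)\big)$ and $\pi(0)=0$. This map is continuous and has $\tilde\calO(l^2\beta^3)=\tilde\calO(l^8\eps^{-12})$ coordinates. Since $2\eu\cdot5\eta\le\eps$, it is $\eps$-sufficient after undoing the normalization.
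\end{proof}

\begin{proof}[Proof of (ii)]
Use the leaves of Appendix D and, for every $S\ne\emptyset$, the two gates with $\mathcal S=\{S\}$ and $y_S=\pm1$. For each $b$ fix a density $c_b$ that encodes $b$ and vanishes on $[0,2/3)$. By~\eqref{eq:gate}, the costates of the two gates at time $0$ differ by $\sigma(\chi_S(b)-1)$, where $\sigma=\alpha/(24d^2)=\Theta(d^{-4})$. Choose the largest $d$ with $\sigma\ge12\eps$, so that $d=\Theta(\eps^{-1/4})$, and apply Lemma~\ref{lem:clock}.

Let $L\in\R^{k\times n}$ be $\eps$-sufficient. For $v\in\ker L$ we have $Lv^+=Lv^-$, so $|P(c_b)v|\le2\eps\sum_i|v_i|$. By the Hahn--Banach theorem, $P(c_b)$ is within $2\eps$ of the row space of $L$ in the maximum norm. Hence the $D\times D$ matrix $(\sigma(\chi_S(b)-1))_{b,S}$, whose column $S=\emptyset$ is zero, is entrywise within $6\eps$ of a matrix of rank at most $k$.

The Hadamard matrix $(\chi_S(b))_{b,S}$ is therefore entrywise within $1/2$ of a matrix of rank at most $k+1$. All its singular values equal $\sqrt D$. Comparing squared Frobenius distances gives $D(D-k-1)\le D^2/4$, that is, $k\ge\frac34\,2^d-1$.
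\end{proof}

\end{document}
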